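\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tk}{\tilde\kappa}

\title{Sharp Bounds on the Cost of Computing the\\ Entropic Optimal Transport Independence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how cheaply one can compute the entropy regularized optimal transport independence criterion (ETIC) of Liu, Pal and Harchaoui. Let the costs be bounded, let the dimension be arbitrary, and let $\tau\le n^{-1/2}$. We show that $\min\{\sqrt n/\tau,n^2\}$ cost evaluations are necessary and sufficient, up to logarithmic factors, to compute the statistic on $n$ pairs to accuracy $\tau$. The matching algorithm runs Sinkhorn iterations on a complex kernel and takes $\tO(\tau^{-2})$ arithmetic operations. At accuracy $1/n$, the size of the statistic under independence, it uses about $n^{3/2}$ evaluations and $n^2$ operations, where the Tensor Sinkhorn algorithm uses $n^2$ and $n^3$. We also show that matrix products cannot be avoided at high accuracy. The smallest differentiable program that reproduces ETIC to fourth order has $n^{\omega+o(1)}$ nodes, where $\omega$ is the exponent of matrix multiplication, and any algorithm with accuracy $n^{-9}$ counts triangles. No hardness hypothesis is assumed.
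\end{abstract}

\section{Introduction}

Many dependence measures compare a joint distribution with the product of its marginals. The Hilbert--Schmidt independence criterion (HSIC) makes this comparison with a kernel distance \cite{hsic}. Liu, Pal and Harchaoui \cite{lph} make it with the Sinkhorn divergence \cite{feydy}, and call the result ETIC. They prove that its empirical version converges at the rate $n^{-1/2}$.

The price of the transport geometry is computational. HSIC is an explicit sum of $O(n^2)$ terms, whereas ETIC involves a transport problem between $n$ points and $n^2$ points. Two algorithms are given in \cite[Table 1 and Proposition 2]{lph}. The Tensor Sinkhorn algorithm reads both cost matrices and takes $O(n^3)$ operations per iteration. Its random feature variant reaches accuracy $\tau$ with $\tO(n^2/\tau^2)$ operations per iteration.

The accuracies of interest are $\tau\le n^{-1/2}$. Indeed, for compactly supported distributions and smooth costs, Goldfeld et al.\ \cite[Proposition 2]{gkrs} showed that the statistic is of order $1/n$ under independence. At that accuracy the random feature bound is $n^4$, which is worse than the exact algorithm.

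We determine how far these algorithms can be improved in two respects. The first is the number of cost entries that must be read, which we find up to logarithms throughout the range $\tau\le n^{-1/2}$. It is subquadratic until $\tau=n^{-3/2}$. The second is the amount of arithmetic at high accuracy, which turns out to be governed by matrix multiplication.

\paragraph{Outline.}
Section~\ref{sec:setup} fixes the model of computation and presents the algorithm. Section~\ref{sec:main} states the upper bound and the two lower bounds, with the ideas behind them. Complete proofs are in the Appendix.

\paragraph{Related Work.}
Sinkhorn iterations have been accelerated by Nystr\"om approximation \cite{abrn}, positive random features \cite{sc}, sparsification \cite{lylm}, and low-rank plus sparse kernels \cite{glg}. The Nystr\"om guarantee of \cite{abrn} is nearly linear in the number of atoms, but exponential in the dimension, and ETIC has $n^2$ atoms. We know of no earlier dimension-free algorithm that reaches accuracy $1/n$ with a subquadratic number of evaluations, and of no earlier lower bound on the cost of computing ETIC.

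Our algorithm combines several known ideas. These are uniform Nystr\"om sampling \cite{bach,mm}, sampling what remains after a low-rank deflation \cite{hutch}, multilevel Monte Carlo \cite{giles}, and second-order control of the empirical entropic cost \cite{rs}. The use of complex perturbations to remove the bias of an analytic function goes back at least to Stefanski \cite{stef}. The new step is to use them inside the Sinkhorn iteration, where they make a very sparse sketch of the kernel sufficient.

Block-diagonal kernels give query lower bounds for kernel regression and clustering \cite{cms,fwy}, and our hard instance is of this type. Sublinear estimation of kernel sums is studied in \cite{bimw}. Transport to a product measure is \#P-hard when the number of factors grows \cite{tskn}, but here there are only two factors. Triangle detection was reduced to the accurate computation of spectral sums in \cite{mnsuw}, in the same spirit as our last reduction. Other lower bounds for kernel computations rest on fine-grained hypotheses \cite{bis,aa}. Several hypotheses of that kind have recently been refuted \cite{avw}, and we use none.

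\section{Computing the Independence Criterion}\label{sec:setup}

We first write the statistic in terms of Gibbs matrices, and then describe the algorithm.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $P[f]=\sum_aP(a)f(a)$. For complex $f$, let $\osc f=\max_{a,a'}|f(a)-f(a')|$. The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend only on the bound $M$ in Assumption~\ref{as}. The symbol $\tO(\cdot)$ also hides powers of $\log(n/\tau)$. Throughout, $n$ is larger than a constant depending on $M$.

\paragraph{ETIC.}
Let $P,Q$ be probability vectors on finite sets $\mathcal A,\mathcal B$, and let $\kappa$ be a positive matrix on $\mathcal A\times\mathcal B$. The entropic transport cost for the cost function $-\log\kappa$ is
\[
\Phi(\kappa;P,Q)=\min_\gamma\sum_{a,b}\gamma(a,b)\log\frac{\gamma(a,b)}{P(a)Q(b)\kappa(a,b)},
\]
where $\gamma$ ranges over couplings of $P$ and $Q$. It equals the maximum of $\Psi(f)=P[f]+Q[Sf]$, where
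\[
Sf(b)=-\log\sum_aP(a)\kappa(a,b)e^{f(a)},\qquad S'g(a)=-\log\sum_bQ(b)\kappa(a,b)e^{g(b)}.
\]
A \emph{Sinkhorn round} replaces $f$ by $S'Sf$.

Given pairs $(X_i,Y_i)_{i\le n}$ and an additive cost $c_1+c_2$, put $C_1(i,j)=c_1(X_i,X_j)$ and $C_2(i,j)=c_2(Y_i,Y_j)$. We absorb the regularization parameter $\varepsilon$ into the costs, and set $K_r=e^{-C_r}$ entrywise. Let $P$ be uniform on $[n]$ and let $\kappa(i;j,k)=K_1(i,j)K_2(i,k)$. The statistic of \cite{lph} is
\begin{equation}\label{eq:T}
T_n=\Phi(\kappa;P,P\otimes P)-\tfrac12\Phi(K_1\circ K_2;P,P)-\tfrac12\Phi(K_1;P,P)-\tfrac12\Phi(K_2;P,P).
\end{equation}
Here $\circ$ is the entrywise product. The last two terms come from the self-transport cost of the product of the marginals, which splits because the cost is additive.

\begin{assumption}\label{as}
The matrices $C_1,C_2$ are symmetric, have zero diagonal and have entries in $[0,M]$. The matrices $K_1,K_2$ are positive semi-definite.
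\end{assumption}

This covers the weighted quadratic and Euclidean costs of \cite{lph} on bounded sets, in every dimension.

\paragraph{Model of Computation.}
An \emph{evaluation} reads one entry of $C_1$ or $C_2$. Algorithms may be randomized and adaptive, and see the data only through evaluations. An \emph{operation} is an arithmetic operation, a square root, an exponential, a logarithm or a uniform random draw. An algorithm has \emph{accuracy $\tau$} if, on each admissible input, its output is within $\tau$ of $T_n$ with probability at least $2/3$.

\paragraph{Multilevel Sinkhorn Algorithm.}
Each of the four terms in \eqref{eq:T} has the form
\begin{equation}\label{eq:form}
\Phi(\kappa;Q):=\Phi(\kappa;P,Q),\qquad \kappa(i;j,k)=K(i,j)K'(i,k).
\end{equation}
Here $K$ and $K'$ are $K_1$, $K_2$ or the all-ones matrix, and $Q$ is uniform either on $[n]^2$ or on its diagonal. Algorithm~\ref{alg} estimates such a term. It uses a large constant $p_0$, the integer $m=\lceil3\log_2n\rceil$, and precomputed complex numbers $w_1,\dots,w_m$ with
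\begin{equation}\label{eq:w}
\sum_tw_t=1,\qquad \sum_tw_t^l=0\quad(2\le l\le m),\qquad |w_t|\le 8/m.
\end{equation}
These exist by Lemma~\ref{lem:w}. The kernels in the algorithm need not be positive, or even real. Proposition~\ref{prop:complex} shows that the Sinkhorn rounds still converge, and extends $\Phi$ to such kernels.

\begin{algorithm}[t]
\caption{Multilevel Sinkhorn Algorithm, for $n^{-3/2}\le\tau\le n^{-1/2}$}\label{alg}
\begin{algorithmic}[1]
\State Set $p_{-1}=1$ and $p_l=2^lp_0$ for $l\ge0$. Let $L\ge0$ be minimal with $p_L\ge1/(\tau\sqrt n)$.
\State For $0\le l\le L$, form Nystr\"om approximations $\hat K_l,\hat K_l'$ of $K,K'$ from $\rho_l=\lceil48p_l\log n\rceil$ uniformly drawn columns. Set $\kappa_l(i;j,k)=\hat K_l(i,j)\hat K'_l(i,k)$, stored in factored form.
\State For $0\le l\le L+1$, let $Q_l$ be uniform on a list of $s_l=\lceil\log^4n/(p_{l-1}\tau^2)\rceil$ independent draws from $Q$.
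\State Let $R$ be the $n\times s_{L+1}$ matrix of values of $\kappa-\kappa_L$ on the last list. Form $m$ independent sketches $R_t$ of $R$. Each keeps every entry independently with probability $\pi=\log^3n/n$ and divides it by $\pi$. Only the kept entries are evaluated.
\State Set $\kappa_{L+1}=\kappa_L+\sum_tw_tR_t$.
\State Return the real part of $\Phi(\kappa_0;Q_0)+\sum_{l=1}^{L+1}\{\Phi(\kappa_l;Q_l)-\Phi(\kappa_{l-1};Q_l)\}$. Compute each $\Phi$ as the value of $\Psi$ after $C\log n$ Sinkhorn rounds from $f=0$.
\end{algorithmic}
\end{algorithm}

\begin{table}[t]
\centering
\caption{Cost of accuracy $\tau\in[n^{-3/2},n^{-1/2}]$, up to logarithmic factors and without fast matrix multiplication. Random features use the data points directly.}
\smallskip
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{General $\tau$}&\multicolumn{2}{c}{$\tau=1/n$}\\
&Evaluations&Operations&Evaluations&Operations\\\midrule
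Tensor Sinkhorn \cite{lph}&$n^2$&$n^3$&$n^2$&$n^3$\\
With random features \cite{lph}&--&$n^2/\tau^2$&--&$n^4$\\
Theorem~\ref{thm:up}&$\sqrt n/\tau$&$1/\tau^2$&$n^{3/2}$&$n^2$\\
Lower bound, Theorem~\ref{thm:low}&$\sqrt n/\tau$&--&$n^{3/2}$&--\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}\label{sec:main}

The three theorems below are proved in Appendices~\ref{app:up}, \ref{app:low} and \ref{app:mm}.

\paragraph{Upper Bound.}
We begin with the guarantee for the algorithm.

\begin{theorem}\label{thm:up}
Under Assumption~\ref{as}, for every $0<\tau\le n^{-1/2}$, there is an algorithm with accuracy $\tau$ that uses $\tO(\min\{\sqrt n/\tau,n^2\})$ evaluations and $\tO(\tau^{-2})$ operations.
\end{theorem}

The rate comes from balancing two costs. Reading $\tO(p)$ columns costs $\tO(np)$ evaluations and leaves a residual of mean square $1/p$. A linear functional of this residual can be estimated to accuracy $\tau$ from $1/(p\tau^2)$ entries. The two costs agree at $p=1/(\tau\sqrt n)$.

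The difficulty is that $\Phi$ is not linear. Our sketches have only polylogarithmically many entries per column, so their variance could produce a bias far above $\tau$. The weights \eqref{eq:w} cancel the first $m$ moments of the sketching noise. Since $\Phi$ is holomorphic, the bias that remains is of order $2^{-m}$.

\begin{remark}
The proof gives a success probability that tends to one. With $\tau=1/(n\log n)$, the output therefore has the same null limit law as $T_n$ in the setting of \cite[Proposition 2]{gkrs}, whenever Assumption~\ref{as} holds.
\end{remark}

\paragraph{Lower Bound on Evaluations.}
The number of evaluations in Theorem~\ref{thm:up} is optimal up to logarithms.

\begin{theorem}\label{thm:low}
Fix $M>0$ and let $0<\tau\le n^{-1/2}$. Suppose that an algorithm has accuracy $\tau$ for the quadratic cost on all samples in $\mathbb R^{2n}\times\mathbb R^{2n}$ whose cost matrices are bounded by $M$. Then its worst-case number of evaluations is at least
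\[
\frac1C\min\Big\{\frac{\sqrt n}{\tau},\ \frac{n^2}{\log n}\Big\}.
\]
\end{theorem}

In the hard instance, each point is either isolated or belongs to one of $k\approx1/(\tau\sqrt n)$ hidden clusters. Accuracy $\tau$ reveals the number of clustered points up to $O(\sqrt n)$. This requires learning the status of a constant fraction of the points, and each status costs about $k$ evaluations.

\begin{remark}
The extension of ETIC to more than two variables is proposed in \cite{lph}. For any fixed number of variables, the evaluation counts in Theorems~\ref{thm:up} and \ref{thm:low} are unchanged. The error analysis in Appendix~\ref{app:up} applies to $\kappa(i;j_1,j_2,\dots)=\prod_rK_r(i,j_r)$, with constants depending on the number of factors. For the lower bound, take the additional variables to be constant.
\end{remark}

\paragraph{Lower Bound on Arithmetic.}
Once both cost matrices have been read, HSIC can be computed exactly in $O(n^2)$ operations. A Tensor Sinkhorn round instead multiplies $n\times n$ matrices. By Proposition~\ref{prop:complex}, any inverse polynomial accuracy is reached in $O(\log n)$ rounds, hence in $n^{\omega+o(1)}$ operations. A recent preprint gives $\omega\le9/4$ \cite{openai}. We show that the matrix products belong to the statistic itself.

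A \emph{differentiable program} is a straight-line program whose inputs are the entries of $C_1,C_2$. Each node applies a function to at most two earlier nodes, and this function is analytic at the values they take when $C_1=C_2=0$. We call the program \emph{accurate to fourth order} if its output $\hat T$ satisfies
\[
\hat T(C_1/\varepsilon,C_2/\varepsilon)=T_n(C_1/\varepsilon,C_2/\varepsilon)+o(\varepsilon^{-4})\qquad\text{as }\varepsilon\to\infty
\]
for all matrices $C_1,C_2$ of squared Euclidean distances. This is a weak requirement, since a single Sinkhorn round already meets it.

\begin{theorem}\label{thm:mm}
\emph{(i)} The smallest differentiable program that is accurate to fourth order has at least $n^\omega/C$ and at most $n^{\omega+o(1)}$ nodes.

\emph{(ii)} Fix $M>0$. Suppose that a word RAM algorithm has accuracy $n^{-9}$ and running time $t(n)$ on squared Euclidean distance matrices whose entries are $O(\log n)$-bit rationals in $[0,M]$. Then the triangles of an $N$-vertex graph can be counted, with probability at least $2/3$, in time $O(t(8N)+N^2)$.
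\end{theorem}

Both parts come from the quartic term of the Taylor expansion of $T_n$ in the costs. It contains $\|C_1C_2\|_F^2$, which has no counterpart in HSIC.

\paragraph{Conclusion.}
For bounded costs, the number of evaluations needed by ETIC is now known up to logarithms at every accuracy finer than $n^{-1/2}$. Three limitations should be kept in mind. We do not determine the optimal number of operations at intermediate accuracies such as $1/n$. Our constants deteriorate exponentially in $M$, so the results do not address vanishing regularization. Finally, the lower bounds concern the value of the statistic in the worst case, and do not exclude cheaper tests of comparable power.

\appendix

\section{Properties of the Sinkhorn Iteration}

Sinkhorn rounds contract for positive kernels \cite{fl}. We need this to persist under complex perturbations that are small only on average along rows and columns. For a complex matrix $E$, set
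\[
\|E\|=\max\Big\{\max_a\sum_bQ(b)|E(a,b)|,\ \max_b\sum_aP(a)|E(a,b)|\Big\}.
\]
Let $\Lambda=e^{2M}$. On either $\mathcal A$ or $\mathcal B$, define the convex set
\[
\mathcal D=\{f:\ \osc\re f\le1+\log\Lambda,\ \osc\im f\le\delta\}.
\]
Fix a point $a_0\in\mathcal A$. We define $Sf$ by the principal logarithm when $f(a_0)=0$, and extend it by $S(f+z)=Sf-z$ for constants $z$. We treat $S'$ in the same way.

\begin{proposition}\label{prop:complex}
There are $\delta,\eta,\theta\in(0,1)$, depending only on $M$, with the following properties. Let $\kappa$ have entries in $[1/\Lambda,1]$. Let $S,S',\Psi$ be formed with a complex kernel $\tk$ such that $\|\tk-\kappa\|<\eta$.
\begin{enumerate}
\item[(i)] $S$ and $S'$ map $\mathcal D$ into $\mathcal D$ and are $\theta$-Lipschitz for $\osc$. Hence $S'S$ has a unique fixed point $f\in\mathcal D$ modulo constants. Put $g=Sf$ and $\Phi(\tk)=\Psi(f)$.
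\item[(ii)] $|\Psi(f')-\Phi(\tk)|\le C\osc(f'-f)^2$ for all $f'\in\mathcal D$.
\item[(iii)] $\Phi$ is holomorphic in $\tk$ and agrees with the entropic cost when $\tk$ is positive. Moreover, $|\Phi|\le C$ and $|\partial\Phi/\partial\tk(a,b)|\le CP(a)Q(b)$.
\item[(iv)] For two such kernels, $\osc(g_1-g_2)\le C\|\tk_1-\tk_2\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take any $f\in\mathcal D$ with $f(a_0)=0$. For every $b$,
\[
\sum_aP(a)\big|\tk(a,b)e^{f(a)}-\kappa(a,b)e^{\re f(a)}\big|\le e\Lambda(\eta+\osc\im f),
\qquad \sum_aP(a)\kappa(a,b)e^{\re f(a)}\ge\frac1{e\Lambda^2}.
\]
Let $S_0$ be the map formed with $\kappa$. For small $\delta$ and $\eta$, it follows that $Sf$ is well defined and
\begin{equation}\label{eq:near}
\|Sf-S_0(\re f)\|_\infty\le C(\eta+\osc\im f).
\end{equation}
The Jacobian of $-S$ at $f$ is a matrix $J(b,a)$ proportional to $P(a)\tk(a,b)e^{f(a)}$, with row sums one. Each row is within $C(\eta+\delta)$ in $\ell^1$ of the corresponding row of the Jacobian $J_0$ of $-S_0$ at $\re f$. The rows of $J_0$ are probability vectors bounded below by $\alpha P$, where $\alpha=1/(e\Lambda^2)$. Hence, for every complex $h$,
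\[
\osc(Jh)\le\big(1-\alpha+2C(\eta+\delta)\big)\osc h\le\theta\osc h,\qquad\theta=1-\alpha/2,
\]
once $\delta$ and $\eta$ are small. Convexity of $\mathcal D$ gives the Lipschitz bound.

Since $\osc S_0(\re f)\le\log\Lambda$, the bound \eqref{eq:near} gives $\osc\re Sf\le1+\log\Lambda$. Applying \eqref{eq:near} to $\re f$ gives
\[
\osc\im Sf\le\osc\big(Sf-S(\re f)\big)+C\eta\le\theta\delta+C\eta.
\]
This is at most $\delta$ if $\eta$ is chosen small after $\delta$. The argument for $S'$ is the same.

(ii) At the fixed point, $S'g=f+z$ for a constant $z$. The matrix $P(a)Q(b)\tk(a,b)e^{f(a)+g(b)}$ has column sums $Q$ and row sums $e^{-z}P$. Comparing total masses gives $e^{-z}=1$, which says that $\nabla\Psi(f)=0$. On $\mathcal D$, the second derivative of $-Sf(b)$ in a direction $h$ is $J(h^2)(b)-(Jh(b))^2$. It is unchanged when a constant is added to $h$, so its modulus is at most $C(\osc h)^2$. Taylor's formula proves the claim.

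(iii) The iterates from $0$, normalized to vanish at $a_0$, are holomorphic in $\tk$ and converge uniformly. So $f$, $g$ and $\Phi$ are holomorphic, and they are bounded by \eqref{eq:near}. For positive $\tk$, the real function $f$ is a critical point of the concave function $\Psi$, and therefore maximizes it. Since $\nabla\Psi(f)=0$, we have $\partial\Phi/\partial\tk(a,b)=-P(a)Q(b)e^{f(a)+g(b)}$.

(iv) Changing the kernel changes $S$ and $S'$ by at most $C\|\tk_1-\tk_2\|$, uniformly on $\mathcal D$. The claim follows from the contraction in (i).
\end{proof}

\section{Proof of the Upper Bound}\label{app:up}

Throughout this section, $P$ is uniform on $[n]$ and $\kappa$ is as in \eqref{eq:form}. We first control the effect of sampling $Q$.

\begin{lemma}\label{lem:Q}
Let $\tk$ be real, with $|\tk|\le1$ and $\|\tk-\kappa\|\le\eta/200$. Let $g$ be its potential from Proposition~\ref{prop:complex}. Let $Q'$ be uniform on $s\ge n$ independent draws from $Q$. With probability $1-O(n^{-2})$, the norm of $\tk-\kappa$ relative to $(P,Q')$ is at most $\eta/100$, and
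\[
\Phi(\tk;Q')-\Phi(\tk;Q)=(Q'-Q)[g]+O(\log n/s).
\]
\end{lemma}

\begin{proof}
The column averages of $|\tk-\kappa|$ do not depend on $Q$. The $n$ row averages change by $O(\sqrt{\log n/s})$, by Hoeffding's inequality and a union bound. This proves the first claim.

Let $f,f'$ be the fixed points for $Q,Q'$, with $f(a_0)=0$. The sums $Q[\tk(a,\cdot)e^g]=e^{-f(a)}$ are bounded below, and $\tk e^g$ is bounded. Hoeffding's inequality therefore shows that replacing $Q$ by $Q'$ changes $S'g$ by $O(\sqrt{\log n/s})$, uniformly in $a$. By contraction, $\osc(f'-f)=O(\sqrt{\log n/s})$. Proposition~\ref{prop:complex}(ii) for $Q'$ now gives
\[
\Phi(\tk;Q')=P[f]+Q'[g]+O(\log n/s),
\]
while $\Phi(\tk;Q)=P[f]+Q[g]$.
\end{proof}

The next proposition controls the complex sketch.

\begin{proposition}\label{prop:sketch}
Let $Q'$ be uniform on a list of length $s\in[n,n^3]$. Let $R$ be a real $n\times s$ matrix with $|R|\le2$, with $\|R\|\le\eta/100$, and with mean square entry at most $\sigma^2$. Let $R_1,\dots,R_m$ be sketches as in Algorithm~\ref{alg}, and let $Z=\sum_tw_t(R_t-R)$. With probability $1-o(1)$, we have $\|Z\|\le\eta/2$ and
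\[
|\Phi(\kappa+Z;Q')-\Phi(\kappa;Q')|\le C\big(\sigma/\sqrt s+n^{-2}\big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1. The size of $Z$.}
Each row or column average of $|R_t|$ is a sum of independent variables in $[0,2/\log^3n]$, with total mean at most $\eta/100$. By Chernoff's inequality and a union bound, $\max_t\|R_t\|\le\eta/50$ outside an event of probability $\exp(-\log^3n/C)$. Since $\sum_t|w_t|\le8$, this gives $\|Z\|\le\eta/2$ outside that event. We always have $\|Z\|\le16n$.

\emph{Step 2. Vanishing moments.}
The entries of $Z$ are independent. Fix an entry $(a,b)$, and let $\psi(z)=\sum_{l\ge2}\psi_lz^l$ be the cumulant generating function of $(R_1-R)(a,b)$. By \eqref{eq:w}, for $z$ near zero,
\[
\E e^{zZ(a,b)}=\exp\Big(\sum_t\psi(w_tz)\Big)=1+\text{terms of degree above $m$ in $z$}.
\]
Thus $\E Z(a,b)^l=0$ for $1\le l\le m$. Consequently $\E\Pi(Z)=\Pi(0)$ for every holomorphic polynomial $\Pi$ of degree at most $m$.

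\emph{Step 3. Taylor approximation.}
Let $\Pi$ be the Taylor polynomial of degree $m$ of $Z\mapsto\Phi(\kappa+Z;Q')$, with homogeneous parts $\Pi_l$. Apply Cauchy's estimate on complex lines to the two bounds of Proposition~\ref{prop:complex}(iii). For all $Z$, this gives
\[
|\Pi_l(Z)|\le C(\|Z\|/\eta)^l,\qquad |\partial_{ab}\Pi_l(Z)|\le\frac C{ns}(\|Z\|/\eta)^{l-1}.
\]
The first estimate also holds for the Taylor terms of degree above $m$. On the ball $\|Z\|\le\eta/2$, we therefore have $|\Phi(\kappa+Z;Q')-\Pi(Z)|\le C2^{-m}\le Cn^{-3}$ and $|\partial_{ab}\Pi|\le C/(ns)$. On the ball $\|Z\|\le16n$, we have $|\Pi|\le\exp(C\log^2n)$.

\emph{Step 4. Variance.}
We apply the Efron--Stein inequality to the entries of $Z$. If $Z$ and its resampled version both lie in the convex ball of radius $\eta/2$, we use the gradient bound. By Steps 1 and 3, the complementary events contribute at most $ns\exp(C\log^2n-\log^3n/C)\le n^{-6}$ in total. Also $\E|Z(a,b)|^2\le64R(a,b)^2/\pi$. Hence
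\[
\E|\Pi(Z)-\Pi(0)|^2\le\frac{C}{(ns)^2\pi}\sum_{a,b}R(a,b)^2+n^{-6}\le\frac{C\sigma^2}{s\log^3n}+n^{-6}.
\]
Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
If $\tau<n^{-3/2}$, read both matrices and run $O(\log(1/\tau))$ rounds of Tensor Sinkhorn. Each costs $O(n^3)=O(\tau^{-2})$ operations, and Proposition~\ref{prop:complex} gives the accuracy. Assume now that $\tau\ge n^{-3/2}$. It suffices to show that Algorithm~\ref{alg} has error $o(\tau)$ with probability $1-o(1)$, within the stated costs. Note that $L=O(\log n)$, that $p_L\le C/(\tau\sqrt n)$, that $s_l\ge n$ for all $l$, and that $s_{L+1}\le n^3$.

\emph{Step 1. Low-rank kernels.}
By Lemma~\ref{lem:nys}, with probability $1-o(1)$, all rows of $K-\hat K_l$ and $K'-\hat K'_l$ have mean square at most $1/p_l$, for all $l\le L$. We condition on such approximations. We have $|\kappa_l|\le1$ and
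\[
|(\kappa-\kappa_l)(i;j,k)|\le|(K-\hat K_l)(i,j)|+|(K'-\hat K_l')(i,k)|.
\]
Both marginals of $Q$ are uniform. So each row and each column of $\kappa-\kappa_l$ has mean square at most $4/p_l$, and $\|\kappa-\kappa_l\|\le2/\sqrt{p_l}$. Choose $p_0$ so that $2/\sqrt{p_0}\le\eta/200$.

\emph{Step 2. Telescoping.}
For this step only, replace $\kappa_{L+1}$ by $\kappa$. If every $Q_l$ were replaced by $Q$, the sum in line 6 would equal $\Phi(\kappa;Q)$. Let $g_l$ be the potential of $\kappa_l$ for $Q$, and put $g_{-1}=0$. By Lemma~\ref{lem:Q}, using $Q_l$ changes the $l$th term by
\[
(Q_l-Q)[g_l-g_{l-1}]+O(\log n/s_l).
\]
Proposition~\ref{prop:complex} gives $\osc(g_l-g_{l-1})\le C/\sqrt{p_{l-1}}$. By Hoeffding's inequality, with probability $1-o(1)$ the total change is at most
\[
C\sum_{l=0}^{L+1}\Big(\sqrt{\frac{\log n}{p_{l-1}s_l}}+\frac{\log n}{s_l}\Big)
\le C\log n\,\Big(\frac{\tau}{\log^{3/2}n}+\frac{p_L\tau^2}{\log^3n}\Big)=o(\tau).
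\]

\emph{Step 3. The last level.}
Since $\sum_tw_t=1$, the kernel used by the algorithm is $\kappa_{L+1}=\kappa+Z$, with $Z$ as in Proposition~\ref{prop:sketch}. Conditionally on $Q_{L+1}$, that proposition applies with $\sigma^2=4/p_L$, by Step 1 and Lemma~\ref{lem:Q}. The additional error is $O((p_Ls_{L+1})^{-1/2}+n^{-2})=o(\tau)$. All kernels lie in the range of Proposition~\ref{prop:complex} for the measures with which they are used. So stopping after $C\log n$ rounds costs only $O(n^{-3})$ per term.

\emph{Step 4. Costs.}
The Nystr\"om approximations use $\tO(np_L)$ evaluations. With probability $1-o(1)$, the sketches keep $\tO(s_{L+1})=\tO(1/(p_L\tau^2))$ entries. Both quantities are $\tO(\sqrt n/\tau)$. The algorithm aborts if it exceeds its budget.

Write $\hat K_l=\xi\xi^\top$ and $\hat K_l'=\xi'\xi'^\top$, where the factors have $\rho_l$ columns. They are computed in $\tO(n\rho_l^2)$ operations. The map $S$ needs the entries of $\xi(\xi^\top\operatorname{diag}(e^f)\xi')\xi'^\top$ at the $s$ listed pairs. The map $S'$ needs the diagonal of $\xi(\xi^\top V\xi')\xi'^\top$ for a matrix $V$ with at most $s$ nonzero entries. Each costs $O(n\rho_l^2+s\rho_l)$ operations, where $s$ is $s_l$ or $s_{l+1}$. Each kept entry of a sketch costs $O(\rho_L)$ operations to evaluate, and the kept positions are generated by geometric waiting times. Since $np_L^2=O(\tau^{-2})$ and $s_lp_l=\tO(\tau^{-2})$, the total is $\tO(\tau^{-2})$.
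\end{proof}

\section{Proof of the Lower Bound on Evaluations}\label{app:low}

Let $x_c=\sqrt{M/2}\,e_c$, where the $e_c$ are the standard basis vectors. Distinct points $x_c$ are at squared distance $M$. For a probability vector $v$, let $T(v)$ be the ETIC of the law that puts mass $v_c$ on $(x_c,x_c)$. Set $\lambda=e^M-1$.

\begin{lemma}\label{lem:coll}
If all entries of $v$ and $v'$ are at most $h$, then
\[
T(v')-T(v)=\frac{\lambda^2}2\big(\|v'\|_2^2-\|v\|_2^2\big)+O(h^2\|v'-v\|_1).
\]
\end{lemma}

\begin{proof}
Multiplying the Gibbs kernels by $e^M$ does not change \eqref{eq:T}, so we take them to be $1+\lambda\mathbf 1\{c=c'\}$. Each of the four transport problems then has a kernel $1+E$, where $0\le E\le C$ and $\|E\|\le Ch$. Its potentials satisfy
\[
f(a)=\text{const}-\log\big(1+\tilde Q[E(a,\cdot)]\big),\qquad \tilde Q=e^gQ/Q[e^g],
\]
and the symmetric equation for $g$. Since $\osc f,\osc g\le2M$, these equations give $\osc f,\osc g=O(h)$. Hence $\tilde Q=(1+O(h))Q$, and
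\[
f(a)=\text{const}-Q[E(a,\cdot)]+O(h^2),\qquad g(b)=\text{const}-P[E(\cdot,b)]+O(h^2).
\]
Move along the segment from $v$ to $v'$. The envelope theorem gives, in its interior,
\[
\dot\Phi=\dot P[f]+\dot Q[g]=-\tfrac{d}{dt}(P\otimes Q)[E]+O(h^2\|v'-v\|_1).
\]
Write $\Sigma_l=\sum_cv_c^l$. For the four terms of \eqref{eq:T}, the quantity $(P\otimes Q)[E]$ equals
\[
2\lambda\Sigma_2+\lambda^2\Sigma_3,\qquad(2\lambda+\lambda^2)\Sigma_2,\qquad\lambda\Sigma_2,\qquad\lambda\Sigma_2.
\]
Therefore $\dot T=\frac{\lambda^2}2\dot\Sigma_2-\lambda^2\dot\Sigma_3+O(h^2\|v'-v\|_1)$. The term $\dot\Sigma_3$ is of the same order as the remainder, and integration proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $k_0$ be a large integer depending on $M$, and set
\[
k=\Big\lfloor\min\Big\{\frac{k_0}{\tau\sqrt n},\ \frac n{100\log n}\Big\}\Big\rfloor.
\]
Then $k\ge k_0$ and $\tau\le k_0/(k\sqrt n)$. Draw independent uniform labels $Z_i\in[k]$ and independent Bernoulli$(\vartheta)$ bits $b_i$. Put $X_i=Y_i=x_{Z_i}$ if $b_i=1$, and $X_i=Y_i=x_{k+i}$ otherwise. Call $Z$ \emph{balanced} if each label occurs between $n/(2k)$ and $2n/k$ times. By Chernoff's inequality, this has probability at least $0.99$.

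\emph{Step 1. The statistic reveals $\vartheta$.}
Fix a balanced $Z$. Let $N_i$ be the number of indices $j\ne i$ with $Z_j=Z_i$ and $b_j=1$. By Lemma~\ref{lem:coll} with $h=2/k$, changing $b_i$ from $0$ to $1$ changes $T_n$ by
\[
\Delta_i=\lambda^2N_i/n^2+O\big(1/(nk^2)\big).
\]
In particular $|\Delta_i|\le C/(nk)$, so the Efron--Stein inequality gives $\Var_\vartheta(T_n\mid Z)\le C/(nk^2)$. For $\vartheta\ge1/2$, we have $\E_\vartheta[N_i\mid Z]\ge n/(8k)$. If $k_0$ is large, it follows that
\[
\frac{d}{d\vartheta}\E_\vartheta[T_n\mid Z]=\sum_i\E_\vartheta[\Delta_i\mid Z]\ge\frac{\lambda^2}{10k}.
\]
Take $\vartheta_0=1/2$ and $\vartheta_1=1/2+A/\sqrt n$, where $A$ is a large constant. The two conditional means differ by at least $\lambda^2A/(10k\sqrt n)$. This exceeds both $\tau$ and the standard deviations by as large a factor as we wish.

Now compare the output of the algorithm with the midpoint of the two means, which is a function of $Z$. By Chebyshev's inequality, this test identifies $\vartheta\in\{\vartheta_0,\vartheta_1\}$ with probability at least $2/3-0.02>0.64$ under each hypothesis.

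\emph{Step 2. The test reads few bits.}
Suppose that the algorithm makes at most $q$ evaluations. An observer who knows $Z$ can answer them as follows. For an off-diagonal entry $(i,j)$ with $Z_i\ne Z_j$, the answer is $M$. If $Z_i=Z_j$, the observer reads $b_i$ and $b_j$, which determine the answer. In this case we say that $i$ and $j$ are \emph{matched}. We claim that at most $8q/k$ indices are matched in expectation.

Fix the bits and the coins of the algorithm, which are independent of $Z$. Each query is then determined by the outcomes of the earlier comparisons of labels. Consider a query involving an index $i$ that is not yet matched and has appeared in fewer than $k/2$ queries. Condition on the earlier outcomes and on all labels other than $Z_i$. Then $Z_i$ is uniform on the labels not carried by its earlier partners, and there are more than $k/2$ of these. So the query matches $i$ with probability at most $2/k$. Summing over queries and their two endpoints, at most $4q/k$ indices are matched in this way in expectation. At most $4q/k$ indices appear in $k/2$ or more queries. This proves the claim.

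\emph{Step 3. Information.}
The test is a function of $Z$, the coins and the bits that were read. By the chain rule, the Kullback--Leibler divergence between the laws of these data under $\vartheta_0$ and $\vartheta_1$ is at most
\[
\frac{8q}k\cdot\Big(-\frac12\log\Big(1-\frac{4A^2}n\Big)\Big)\le\frac{32A^2q}{kn}.
\]
By Step 1, their total variation distance is at least $0.28$. Pinsker's inequality gives $q\ge kn/C$, which is the stated bound.
\end{proof}

\section{Proof of the Lower Bound on Arithmetic}\label{app:mm}

By Proposition~\ref{prop:complex} with $\kappa\equiv1$, the function $T_n(C_1,C_2)$ is holomorphic and bounded when all cost entries have modulus at most $1/C$. The constants do not depend on $n$. Let $T^{(4)}$ be the homogeneous part of degree four of its Taylor series at zero.

Let $N=\lfloor n/8\rfloor$, and choose disjoint sets $I_1,I_2,J_1,J_2\subset[n]$ of size $2N$. For an $N\times N$ matrix $U$, put $\bar U=U\otimes\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Given $U_1,\dots,U_4$, define symmetric matrices $D_1,D_2$ by the blocks
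\[
D_1[I_1,J_1]=\bar U_1,\quad D_1[I_2,J_1]=\bar U_2,\quad D_2[I_1,J_2]=\bar U_3,\quad D_2[I_2,J_2]=\bar U_4,
\]
their transposes, and zeros elsewhere. For $F\subset[4]$, let $D^F=(D_1^F,D_2^F)$ be the pair obtained by setting $U_l=0$ for $l\notin F$.

\begin{lemma}\label{lem:quartic}
For every pair $C^0$ of symmetric matrices with zero diagonal,
\[
\sum_{F\subset[4]}(-1)^{|F|}\,T^{(4)}(C^0+D^F)=16\,n^{-4}\,\langle U_1^\top U_3,\,U_2^\top U_4\rangle.
\]
\end{lemma}

\begin{proof}
A fourth mixed difference of a quartic form does not depend on the base point. So the left side is the part of $T^{(4)}(D_1,D_2)$ that is linear in each of $U_1,\dots,U_4$. We call this the multilinear part.

Let $c$ be a cost with $\E[c\mid a]=\E[c\mid b]=0$ under $P\otimes Q$, and let $\zeta=\|c\|_\infty$ be small. By duality, $\Phi(e^{-c})$ is the maximum of $-\log\E e^{h-c}$ over $h=f(a)+g(b)$ with $P[f]=Q[g]=0$. The optimal potentials are $O(\zeta)$. Since $\E[g-c\mid a]=\E[f-c\mid b]=0$, the optimality equations then show that they are $O(\zeta^2)$. For $h=O(\zeta^2)$, the cumulant expansion and the identity $\E hc=0$ give
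\[
\log\E e^{h-c}=\tfrac12\E c^2-\tfrac16\E c^3+\tfrac1{24}\big(\E c^4-3(\E c^2)^2\big)+\tfrac12\E h^2+\tfrac12\E hc^2+O(\zeta^5).
\]
Minimizing over $h$, we find that the quartic part of $\Phi(e^{-c})$ is
\begin{equation}\label{eq:quartic}
-\tfrac1{24}\big(\E c^4-3(\E c^2)^2\big)+\tfrac18\Var\E[c^2\mid a]+\tfrac18\Var\E[c^2\mid b].
\end{equation}

The rows of $D_1$ and $D_2$ sum to zero, so \eqref{eq:quartic} applies to all four terms of \eqref{eq:T}. In the last three, each value of $c^2$ is the square of a single entry, because $D_1$ and $D_2$ have disjoint supports. These terms have no multilinear part.

In the first term, $c(i;j,k)=D_1(i,j)+D_2(i,k)$. Each monomial of $\E c^4$ involves at most two entries. Both $\E c^2$ and $\E[c^2\mid i]$ are sums of squares of entries. Finally, $\E[c^2\mid j,k]$ is a sum of squares of entries plus $\frac2n(D_1D_2)(j,k)$. Hence the multilinear part of \eqref{eq:quartic} equals that of $\frac1{2n^4}\|D_1D_2\|_F^2$. The only nonzero block of $D_1D_2$ is $\bar U_1^\top\bar U_3+\bar U_2^\top\bar U_4$. So this part is
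\[
n^{-4}\langle\bar U_1^\top\bar U_3,\bar U_2^\top\bar U_4\rangle=16n^{-4}\langle U_1^\top U_3,U_2^\top U_4\rangle.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
We use Schoenberg's criterion: a symmetric matrix with zero diagonal is a matrix of squared Euclidean distances if and only if its quadratic form is nonpositive on vectors with zero sum. Let $W=\mathbf 1\mathbf 1^\top-I$. The criterion holds for $W+D/n$ whenever $D$ is symmetric, has zero diagonal and has entries in $[-1,1]$, since $\|D\|_{\rm op}\le n$. In particular, squared distance matrices form a cone with nonempty interior.

(i) Consider a program with $\ell$ nodes that is accurate to fourth order. Its quartic Taylor part agrees with $T^{(4)}$ on an open set, hence everywhere. Following \cite{strassen}, replace each node by its homogeneous Taylor parts of degree at most four. This gives a division-free circuit for $T^{(4)}$ with $O(\ell)$ gates. By Lemma~\ref{lem:quartic} with $C^0=0$ and $U_2=I$, sixteen copies of this circuit compute $\langle U_3,U_1U_4\rangle$ with $O(\ell)$ nonscalar multiplications.

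The Baur--Strassen theorem \cite{bs} states that all first partial derivatives of a polynomial can be computed with at most three times as many nonscalar multiplications as the polynomial itself. The derivatives in $U_3$ are the entries of $U_1U_4$. The tensor rank of $N\times N$ matrix multiplication is at most twice its nonscalar complexity, and is at least $N^\omega$ \cite[Chapters 14 and 15]{bcs}. Hence $\ell\ge n^\omega/C$.

For the upper bound, let all costs be at most $\zeta$. Each optimal potential $f$ has $\osc f=O(\zeta)$. At functions of oscillation $O(\zeta)$, the Jacobians of $-S$ and $-S'$ have rows within $O(\zeta)$ in $\ell^1$ of $P$ and $Q$, respectively. So both maps are $O(\zeta)$-Lipschitz there, and $f'=S'S0$ satisfies $\osc(f'-f)=O(\zeta^3)$. By Proposition~\ref{prop:complex}(ii), $\Psi(f')$ has error $O(\zeta^6)$. Computing it for the four terms takes $O(1)$ matrix products and $O(n^2)$ further nodes.

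(ii) Let $U$ be the adjacency matrix of the graph, and let $n=8N$. Take $U_1=U_3=U_4=U$ and $U_2=I$. Define
\[
G_F(\zeta)=T_n\big(\zeta(W+D_1^F/n),\ \zeta(W+D_2^F/n)\big).
\]
This function is holomorphic and bounded by $C$ on the disc $|\zeta|\le1/C$. By Lemma~\ref{lem:quartic}, the coefficient of $\zeta^4$ in $\sum_F(-1)^{|F|}G_F$ is $16n^{-8}\tr U^3$.

Let $h=1/\lceil n^{1/5}\rceil$. The values $\zeta=h,2h,\dots,51h$ give admissible inputs. Evaluate the sixteen functions $G_F$ at these values with the assumed algorithm, taking medians of a constant number of runs so that all calls succeed with probability at least $2/3$. Interpolation by a polynomial of degree $50$ recovers the coefficient of $\zeta^4$ with error
\[
O\big((n^{-9}+h^{51})h^{-4}\big)=O(n^{-8.2}).
\]
Rounding gives the integer $\tr U^3$, which is six times the number of triangles.
\end{proof}

\section{Technical Lemmas}

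The first lemma is a standard Nystr\"om estimate; compare \cite{bach,mm}.

\begin{lemma}\label{lem:nys}
Let $K$ be an $n\times n$ positive semi-definite matrix with unit diagonal, and let $p\ge1$. Draw a list $I$ of $\rho=\lceil48p\log n\rceil$ independent uniform indices, and let $\hat K=K_{\cdot I}K_{II}^+K_{I\cdot}$. Then $|\hat K|\le1$ entrywise. With probability at least $1-n^{-2}$, each row of $K-\hat K$ has mean square at most $1/p$.
\end{lemma}

\begin{proof}
Write $K(i,j)=\langle\phi_i,\phi_j\rangle$ for unit vectors $\phi_i\in\mathbb R^n$. Then $\hat K$ is the Gram matrix of their projections onto the span of the sampled vectors, which proves the first claim.

Let $\Sigma=\frac1n\sum_i\phi_i\phi_i^\top$ and $H=\Sigma+\mathrm{Id}/p$. For uniform $i$, the positive semi-definite matrix $H^{-1/2}(\phi_i\phi_i^\top+\mathrm{Id}/p)H^{-1/2}$ has mean $\mathrm{Id}$ and norm at most $p+1$. By the matrix Chernoff inequality \cite{tropp}, the average of $\rho$ independent copies is at least $\mathrm{Id}/2$, except with probability $ne^{-\rho/(8(p+1))}\le n^{-2}$. On this event, $u^\top\Sigma u\le\|u\|^2/p$ for every $u$ orthogonal to the sampled vectors.

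Let $u_i$ be the component of $\phi_i$ orthogonal to them. Then $(K-\hat K)(i,j)=\langle u_i,\phi_j\rangle$, so row $i$ has mean square $u_i^\top\Sigma u_i\le1/p$.
\end{proof}

The second lemma uses the classical fact that the zeros of the truncated exponential series have modulus proportional to its degree.

\begin{lemma}\label{lem:w}
For every $m\ge1$, there are complex numbers $w_1,\dots,w_m$ satisfying \eqref{eq:w}.
\end{lemma}

\begin{proof}
Define them by $\prod_t(1+w_tz)=\sum_{l=0}^mz^l/l!$. The logarithm of the right side agrees with $z$ up to degree $m$. Comparing coefficients gives the identities for the power sums. For $|z|\le m/8$,
\[
\Big|\sum_{l>m}\frac{z^l}{l!}\Big|\le2(e/8)^{m+1}<e^{-m/8}\le|e^z|.
\]
So the polynomial has no zero in this disc. Its zeros are the numbers $-1/w_t$, and hence $|w_t|\le8/m$.
\end{proof}

\end{document}
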